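# Spurious local minimizers in the multiplier reformulation of decentralized nonconvex strongly-concave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized nonconvex strongly-concave (NCSC) minimax problem can be reformulated by attaching a multiplier to the dual consensus constraint. This reformulation underlies Xu's method D-GDMax, and it is known to preserve global minimizers and stationary points. We ask whether it preserves local minimizers. We show that it does so for all objectives if and only if an integer-valued function, which counts the directions in which the proximal mapping of the dual regularizer is locally constant, is lower semicontinuous. Polyhedral and separable regularizers pass this test. Kullback–Leibler ambiguity sets with a wide range of radii fail it, as do certain χ² sets. On every network, we construct a quadratic problem with a χ² constraint on which D-GDMax converges to the unique global *maximizer* of the primal objective from every feasible starting point. Finally, we change one line of the method, at no extra communication. For arbitrary closed convex regularizers, all attractors of the modified method are local minimizers, and it finds an ε-stationary point of the original problem in $O(\varepsilon^{-2})$ iterations.

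**Keywords:** composite minimax problem, decentralized algorithm, Lagrange multiplier, spurious local minimizer, stable convex set.

## 1. Introduction

We study $m\ge2$ agents on a connected network who cooperate to solve

$$
\min_{x\in\mathbb R^{n_1}}\ \psi(x):=p(x)+g(x),\qquad p(x):=\max_{y\in\mathbb R^{n_2}}\{f(x,y)-h(y)\},\qquad f:=\frac1m\sum_{i=1}^m f_i. \tag{1.1}
$$

The smooth function $f_i$ belongs to agent $i$ and is strongly concave in $y$. The closed convex functions $g$ and $h$ are known to everyone.

Xu [17] proposed to price the disagreement among the local copies of $y$ with a multiplier $S$. Each agent can then maximize over its own copy, and (1.1) becomes the joint minimization of a function $\phi(x,S)$ with $\min_S\phi(x,S)=\psi(x)$.

This identity is global, but gradient methods on nonconvex functions are local. We therefore ask: *if $(\bar x,\bar S)$ is a local minimizer of $\phi$, must $\bar x$ be a local minimizer of $\psi$?* We call $(\bar x,\bar S)$ **spurious** when it is not. One might expect that this never happens. The dualized constraint is linear, the inner maximizer is unique, and $\phi$ is smooth and convex in $S$. In fact the answer depends on the geometry of $h$.

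### 1.1. Existing results on reformulations and local optimality

The work [17] shows that limit points of D-GDMax are stationary, and that an ε-stationary point of $\phi$ is reached in $O(\varepsilon^{-2})$ iterations. For $\psi$ itself, its bound is $O(\varepsilon^{-2})$ if $h$ is smooth and $O(\varepsilon^{-4})$ if $h$ has bounded subgradients. The stochastic methods of [12] use the same reformulation, and that work notes that the transfer from $\phi$ to $\psi$ also works under quadratic growth in the multiplier. A related reformulation for coupled linear constraints is given in [16]. The method DREAM [3] avoids multipliers, takes $g=0$, and communicates several times per update. The nonconvex guarantees in these works concern first-order stationarity.

For twice continuously differentiable objectives, randomly initialized gradient descent and gradient tracking avoid strict saddles [10, 4]. Stable points of gradient descent ascent are related to local minimax points in [9]. Results of this kind describe the function on which a method runs, here $\phi$, so they do not answer our question.

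Artificial local solutions are familiar in bilevel programming, where Dempe and Dutta [5] traced them to nonunique lower-level multipliers. Benko and Mehlitz [2] showed in a general setting that inner semicontinuity of the auxiliary variables excludes them. For smooth parametrizations, Levin, Kileel and Boumal [11] proved that local minimizers are preserved for all costs exactly when the parametrization is open. Our characterization follows these two ideas. Its geometric ingredient comes from Papadopoulou [14]: the midpoint map of a finite-dimensional compact convex set is open exactly when the dimension of the face generated by a point is lower semicontinuous.

### 1.2. Contributions

We obtain three results. *First*, we characterize the regularizers $h$ that never produce a spurious local minimizer (Theorem 3.5). The criterion depends neither on the network nor on the number of agents, and we evaluate it for common regularizers.

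*Second*, we show that a spurious minimizer can capture every run of D-GDMax (Theorem 4.2). With the initialization and stepsizes of [17], the method can start at a global minimizer of $\psi$ and converge to the global maximizer. A generic linear perturbation removes all spurious minimizers (Proposition 3.7). However, a perturbation of size $\tau$ leaves the method trapped for $\Omega(\tau^{-2})$ iterations.

*Third*, we give a *balanced* variant whose attractors are local minimizers of $\psi$ for every $h$ (Theorem 5.3). It also improves the iteration bounds of [17] for the original problem; see Table 1.

**Table 1.** Iterations needed for an ε-stationary point of (1.1). The condition numbers $\kappa_y\le\kappa$ are defined in Sect. 3.1.

| Method | $g$ | $h$ | Multi-communication | Iterations |
|---|---|---|---|---|
| DREAM [3] | zero | indicator | yes | $O(\kappa^2\varepsilon^{-2})$ |
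| D-GDMax [17] | closed convex | smooth | no | $O(\kappa^2\varepsilon^{-2})$ |
| D-GDMax [17] | closed convex | bounded subgradients | no | $O(\kappa^3\varepsilon^{-4})$ |
| **Balanced D-GDMax** | closed convex | closed convex | no | $O(\kappa\kappa_y\varepsilon^{-2})$ |

### 1.3. Notation

A matrix $X$ of local variables has rows $x_1,\dots,x_m$ and mean row $x_{\rm avg}$, and $X_\perp=X-\mathbf 1x_{\rm avg}^\top$. For such matrices we use the *normalized* inner product $\langle X,X'\rangle=\frac1m\sum_i\langle x_i,x_i'\rangle$ and its norm $\|X\|$. We set $\mathcal S=\{S\in\mathbb R^{m\times n_2}:s_{\rm avg}=0\}$. The coordinate vectors are $e_j$, the probability simplex in $\mathbb R^N$ is $\Delta_N$, and $\iota_C$ is the indicator function of $C$. Proximal mappings act on matrices row by row.

### 1.4. Outline

Sect. 2 describes the reformulation and the algorithms. The characterization is in Sect. 3, the counterexample in Sect. 4, and the analysis of the balanced method in Sect. 5. Sect. 6 concludes, and the appendix contains two deferred proofs.

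## 2. Multiplier reformulation and two algorithms

For $S\in\mathcal S$, let

$$
P(x,S):=\frac1m\sum_{i=1}^m\max_y\{f_i(x,y)-h(y)-\langle s_i,y\rangle\},\qquad \phi(x,S):=P(x,S)+g(x). \tag{2.1}
$$

Let $W$ be the mixing matrix and $A=W-I$. Up to a constant factor, [17] writes the multiplier as $S=A^\top\Lambda$. The linear map $\Lambda\mapsto S$ is onto $\mathcal S$ and hence open, so local minimizers in the two parametrizations correspond.

**Algorithm 1.** Choose $x^0\in\operatorname{dom}g$, stepsizes $\eta,\beta>0$, and $\gamma\ge0$. Set $x_i^0=x^0$, $\Lambda^0=0$ and $Z^0=0$. For $t=0,1,\dots$:

1. Let $S^t=A^\top\Lambda^t$ and $y_i^t=\arg\max_y\{f_i(x_i^t,y)-h(y)-\langle s_i^t,y\rangle\}$.
2. Let $G^t$ have rows $\nabla_xf_i(x_i^t,y_i^t)$. Set $V^t=G^t+Z^t$ and $Z^{t+1}=WV^t-G^t$.
3. Set $X^{t+1}=\operatorname{prox}_{\eta g}(WX^t-\eta V^t)$.
4. Set $\Lambda^{t+1}=\Lambda^t+\beta AU^t$, where $u_i^t=y_i^t+\gamma\big(\nabla_yf_i(x_i^t,y_i^t)-s_i^t\big)$.

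Step 2 is gradient tracking, since $V^{t+1}=WV^t+G^{t+1}-G^t$. The matrices $V^t$ and $G^t$ have the same mean row.

With $\gamma=0$, Algorithm 1 is **D-GDMax**. In the notation of [17], $\eta=\eta_x$ and $\beta=L^2\eta_\lambda/4$.

With $\gamma=1/L_y$, we call it **balanced D-GDMax**. The vector in parentheses in Step 4 belongs to $\partial h(y_i^t)$. The agents therefore seek agreement on a point of the graph of $\partial h$, rather than on $y$ alone. The variable $u_i$ is that of Robinson's normal map [15]. Monotonicity of this map was studied in [18], and it was used for decentralized minimization in [8]. The benefit of a shared regularizer in convex problems was shown in [1].

A *state* is a triple $(X,\Lambda,Z)$ with all $x_i\in\operatorname{dom}g$ and $z_{\rm avg}=0$. We call $\bar x$ an **attractor** if there is a fixed state with $X=\mathbf 1\bar x^\top$ such that, from every sufficiently close state, $x_i^t\to\bar x$ for all $i$.

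## 3. Landscape analysis

### 3.1. Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth on $\mathbb R^{n_1+n_2}$. Each $f_i(x,\cdot)$ is $\mu$-strongly concave and $L_y$-smooth, with $0<\mu\le L_y\le L$. The functions $g,h$ are proper, closed and convex, and $\psi$ attains its minimum $\psi^*$.

**Assumption 2.** The matrix $W$ respects the network, $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$, and $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$.

Put $\kappa=L/\mu$, $\kappa_y=L_y/\mu$ and $\sigma=1-\rho$. For every matrix $B$ with $m$ rows and all scalars $a,b$,

$$
\sigma\|B_\perp\|\le\|AB\|\le2\|B\|,\qquad \|WB_\perp\|\le\rho\|B_\perp\|,\qquad(\rho a+b)^2\le\rho a^2+b^2/\sigma. \tag{3.1}
$$

The first pair of inequalities also holds for $A^\top$. The maximizer $y^*(x)$ in (1.1) is $\kappa$-Lipschitz (see [17, Sect. 3.2] with one agent). Hence $\nabla p(x)=\nabla_xf(x,y^*(x))$ is $2L\kappa$-Lipschitz.

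**Roadmap of analysis.** We identify the optimal multipliers with the ways of splitting one subgradient of $h$ among the agents. We then determine when these splittings vary continuously. Continuity rules out spurious minimizers, and any discontinuity can be used to build one.

### 3.2. Preparatory results

For $u\in\mathbb R^{n_2}$ and $y=\operatorname{prox}_h(u)$, the fiber

$$
F(u):=\{u':\operatorname{prox}_h(u')=y\}=y+\partial h(y)
$$

is closed and convex. Define

$$
\begin{aligned}
\mathcal L(u)&:=\{d:\ u\pm td\in F(u)\text{ for some }t>0\},\qquad \nu_h(u):=\dim\mathcal L(u),\\
\Sigma(u)&:=\{D\in\mathcal S:\ u+d_i\in F(u)\text{ for all }i\}.
\end{aligned}
$$

The set $\mathcal L(u)$ is a subspace because $F(u)$ is convex. For example, if $h=\|\cdot\|_1$, then $\nu_h(u)$ counts the coordinates with $|u_j|<1$.

**Lemma 3.1.** *Let $\xi^*(x)=\nabla_yf(x,y^*(x))$, $u^*(x)=y^*(x)+\xi^*(x)$ and $s_i^*(x)=\nabla_yf_i(x,y^*(x))-\xi^*(x)$. Then $P(x,S)\ge p(x)$ for all $S\in\mathcal S$. Equality holds if and only if $S^*(x)-S\in\Sigma(u^*(x))$.*

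*Proof.* Substituting $y^*=y^*(x)$ in each maximization of (2.1) gives the inequality. Equality holds exactly when $y^*$ solves every local problem, that is, when $\xi^*+s_i^*-s_i\in\partial h(y^*)$ for all $i$. Since $\xi^*\in\partial h(y^*)$, we have $F(u^*)=y^*+\partial h(y^*)$, and the claim follows. ∎

We also use the function

$$
H(u):=\max_y\{\langle u,y\rangle-\tfrac12\|y\|^2-h(y)\}.
$$

It is convex and 1-smooth, with gradient $\operatorname{prox}_h$. Taking $f_i=\langle x,y\rangle-\frac12\|y\|^2$ in Lemma 3.1 shows that, for $D\in\mathcal S$,

$$
\frac1m\sum_iH(u+d_i)\ge H(u),\quad\text{with equality if and only if }D\in\Sigma(u). \tag{3.2}
$$

**Lemma 3.2.**

*(a) If $z,z'\in F(u)$ and $u=\lambda z+(1-\lambda)z'$ with $0<\lambda<1$, then $z-u\in\mathcal L(u)$ and $\mathcal L(z)\subseteq\mathcal L(u)$.*

*(b) If $d\in\mathcal L(u)$ and $\nu_h\ge\nu_h(u)$ on the segment $[u,u+d]$, then $u+d\in F(u)$.*

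*(c) The rows of any $D\in\Sigma(u)$ belong to $\mathcal L(u)$.*

*Proof.* (a) The first claim follows from $z'=u-\frac{\lambda}{1-\lambda}(z-u)$. For the second, $z\pm td\in F(u)$ implies $u\pm\lambda td\in F(u)$.

(b) Let $t\in(0,1]$ be maximal with $z=u+td\in F(u)$. Since $u-t'd\in F(u)$ for some $t'>0$, part (a) gives $\mathcal L(z)\subseteq\mathcal L(u)$. The hypothesis on dimensions forces equality. Thus $d\in\mathcal L(z)$, and maximality gives $t=1$.

(c) Apply (a) to $u+d_i$ and the mean of the other $m-1$ points $u+d_j$. ∎

The next proposition is a version of Papadopoulou's theorem [14] for proximal fibers. These may be unbounded, so we give a direct proof.

**Proposition 3.3.** *Suppose $\nu_h$ is lower semicontinuous. If $u_k\to u$ and $D\in\Sigma(u)$, then $\operatorname{dist}(D,\Sigma(u_k))\to0$.*

*Proof.* As the sequence is arbitrary, it suffices to prove convergence along a subsequence. Let $r=\nu_h(u)$. The set $O=\{\nu_h\ge r\}$ is open. It also suffices to treat $\lambda D$ for each $0<\lambda<1$. By Lemma 3.2(a), we may therefore assume that all segments $[u,u+d_i]$ lie in $O$.

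**Case I: $\nu_h(u_k)\le r$ for all large $k$.** Then $\nu_h(u_k)=r$ eventually. Along a subsequence, the orthogonal projectors $\Pi_k$ onto $\mathcal L(u_k)$ converge to an orthogonal projector $\Pi$ of rank $r$.

For small $d$ and large $k$, the segments $[u_k,u_k\pm\Pi_kd]$ lie in $O$. Lemma 3.2(b) gives $\operatorname{prox}_h(u_k\pm\Pi_kd)=\operatorname{prox}_h(u_k)$. Passing to the limit, we find that the range of $\Pi$ lies in $\mathcal L(u)$. The two spaces have the same dimension, so they coincide.

By Lemma 3.2(c), $\Pi_kd_i\to d_i$. The vectors $\Pi_kd_i$ sum to zero, and the segments $[u_k,u_k+\Pi_kd_i]$ eventually lie in $O$. By Lemma 3.2(b), these vectors are the rows of an element of $\Sigma(u_k)$.

**Case II: the general case.** Intersect $F(u_k)\cap(u_k+\mathcal L(u)^\perp)$ with the closed unit ball about $u_k$. The result is a compact convex set containing $u_k$. By the theorems of Minkowski and Carathéodory, $u_k=\sum_{j=0}^{n_2}\lambda_{kj}z_{kj}$ is a convex combination of its extreme points. Along a subsequence,

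$$
\lambda_{kj}\to\lambda_j,\qquad z_{kj}\to z_j\in F(u)\cap(u+\mathcal L(u)^\perp),\qquad u=\sum_j\lambda_jz_j.
$$

Suppose $\lambda_j>0$. Then $z_j-u\in\mathcal L(u)$ by Lemma 3.2(a), or trivially if $\lambda_j=1$. Hence $z_j=u$, and $z_{kj}$ is eventually interior to the ball. Its extremality then implies $\mathcal L(z_{kj})\cap\mathcal L(u)^\perp=\{0\}$, so $\nu_h(z_{kj})\le r$. Case I provides $D_{kj}\in\Sigma(z_{kj})$ with $D_{kj}\to D$ along a further subsequence.

For the remaining $j$, set $D_{kj}=0$. All $z_{kj}$ have the same convex fiber $F(u_k)$. Therefore $\sum_j\lambda_{kj}D_{kj}$ belongs to $\Sigma(u_k)$, and it converges to $D$. ∎

### 3.3. Characterization of faithful regularizers

**Definition 3.4.** Fix $m\ge2$. The regularizer $h$ is **faithful** if $\phi$ has no spurious local minimizer for any choice of $n_1$, $f_1,\dots,f_m$ and $g$ satisfying Assumption 1.

**Theorem 3.5.** *A proper closed convex function $h$ is faithful if and only if $\nu_h$ is lower semicontinuous. If it is not, there is an instance with $L=2$ and $\mu=1$ having a spurious local minimizer $(\bar x,0)$ such that $\bar x$ maximizes $\psi$ over $\operatorname{dom}g$.*

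*Proof.* Suppose $\nu_h$ is lower semicontinuous, and let $(\bar x,\bar S)$ be a local minimizer of $\phi$. Since $P(\bar x,\cdot)$ is convex, $\bar S$ minimizes it globally. Lemma 3.1 gives $\phi(\bar x,\bar S)=\psi(\bar x)$ and $D:=S^*(\bar x)-\bar S\in\Sigma(u^*(\bar x))$.

Let $x_k\to\bar x$. The maps $u^*$ and $S^*$ are continuous, so Proposition 3.3 gives $D_k\in\Sigma(u^*(x_k))$ with $D_k\to D$. Then $S_k:=S^*(x_k)-D_k\to\bar S$. For large $k$,

$$
\psi(x_k)=\phi(x_k,S_k)\ge\phi(\bar x,\bar S)=\psi(\bar x).
$$

Thus $\bar x$ is a local minimizer of $\psi$.

Conversely, suppose $u_k\to\bar u$ and $\nu_h(u_k)<\nu_h(\bar u)$. Along a subsequence, the projectors $\Pi_k$ onto $\mathcal L(u_k)$ converge to a projector $\Pi$ of rank less than $\nu_h(\bar u)$. Choose $d$ with $\bar u\pm d\in F(\bar u)$ and $\Pi d\ne d$. Let $D\in\Sigma(\bar u)$ have rows $d,-d,0,\dots,0$. By Lemma 3.2(c), there is $\epsilon>0$ such that

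$$
\operatorname{dist}(D,\Sigma(u_k))\ge\|d-\Pi_kd\|/\sqrt m>\epsilon\quad\text{for all large }k.
$$

Take $n_1=n_2$ and define

$$
q(x):=\min\Big\{\frac1m\sum_iH(x+d_i-s_i):\ S\in\mathcal S,\ \|S\|\le\epsilon\Big\}.
$$

By (3.2), we have $q\ge H$, $q(\bar u)=H(\bar u)$, and $q(u_k)>H(u_k)$ for large $k$. The function $q$ is convex, being a partial minimum of a jointly convex function. The function $\frac12\|\cdot\|^2-q$ is convex, being a maximum of convex functions. Hence $q$ is 1-smooth.

Let $g$ be the indicator of the closed unit ball about $\bar u$, and set

$$
f_i(x,y)=\langle x+d_i,y\rangle-\tfrac12\|y\|^2-q(x).
$$

Assumption 1 holds with $L=2$ and $\mu=1$. By construction, $\phi(x,S)\ge0=\phi(\bar u,0)$ whenever $\|S\|\le\epsilon$. On the other hand, $p=H-q\le0=p(\bar u)$, and $p(u_k)<0$ for large $k$. ∎

Augmenting the Lagrangian does not change this theorem. A penalty proportional to $\|AY\|^2$ vanishes with its gradient at consensus, so Lemma 3.1 still holds. The penalized maximum that replaces $\frac1m\sum_iH$ is still convex and 1-smooth.

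The next two results are proved in the appendix.

**Corollary 3.6.** *The following are faithful: polyhedral functions, functions of one variable, the Euclidean and nuclear norms, the indicators of Euclidean balls and of the positive semidefinite cone, and block-separable sums of faithful functions. The indicators of the following sets are not faithful:*

1. *the χ² set $\{y\in\Delta_N:\|y\|^2\le1/k\}$, for integers $2\le k\le N-2$;*
2. *the Kullback–Leibler set $\{y\in\Delta_N:\sum_jy_j\log(Ny_j)\le R\}$, for $N\ge4$ and $\log\frac N{N-2}\le R<\log N$;*
3. *the sparsity set $\{y\in\mathbb R^N:\|y\|\le1,\ \|y\|_1\le\sqrt k\}$, for integers $2\le k\le N-1$.*

The simplex used in the experiments of [17] is thus faithful. Adding a divergence constraint, as is usual in distributionally robust optimization [13], can destroy this property.

**Proposition 3.7.** *Fix $f_i,g,h$ satisfying Assumption 1. For almost every $\tau\in\mathbb R^{n_1}$, the instance obtained by subtracting $\langle\tau,x\rangle$ from every $f_i$ has no spurious local minimizer.*

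## 4. Convergence of D-GDMax to a global maximizer

Fix any $W$ satisfying Assumption 2, and stepsizes $0<\eta\le1$ and $0<\beta\le\frac1{16}$. Let

$$
\mathcal Y=\{y\in\Delta_4:\|y\|^2\le\tfrac12\},\qquad \bar y=(\tfrac12,\tfrac12,0,0),\qquad d=\tfrac1{\sqrt2}(1,-1,0,0).
$$

Put $a_1=\bar y-8me_3$, $a_2=\bar y-8me_4$, and $a_i=\bar y$ for $i\ge3$. With $\theta=\sigma^{3/2}/11$ and $r=\frac1{30}\sqrt{\eta/m}$, consider

$$
f_i(x,y)=\langle a_i+\theta xd,\,y\rangle-\tfrac12\|y\|^2-\tfrac1{16}\theta^2x^2,\qquad g=\iota_{[-r,r]},\qquad h=\iota_{\mathcal Y}. \tag{4.1}
$$

Assumption 1 holds with $L=2$ and $\mu=L_y=1$. For these constants, [17] prescribes $\eta=\sigma^2/50$ and $\beta=\sigma^2/40$, which lie in our range.

The mechanism is as follows. To move from $\bar y$ in the direction $d$ within $\mathcal Y$, one must put a second-order amount of mass on coordinate 3 or 4. The average objective charges for both coordinates, but every agent can use at least one of them for free. Each local maximum is therefore more convex in $x$ than the true one.

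**Lemma 4.1.** *Let $\|\omega\|\le\frac1{12}$ and $b=\operatorname{prox}_h(a_i+\omega)-\bar y$. Then*

$$
H(a_i+\omega)\ge\tfrac14+\langle\bar y,\omega\rangle+\tfrac14\langle d,\omega\rangle^2,\qquad \langle b,\omega\rangle\ge\tfrac14\langle d,\omega\rangle^2+\tfrac12\|b\|^2. \tag{4.2}
$$

*Proof.* Expanding the definition of $H$ about $\bar y$ gives

$$
H(a_i+\omega)-\tfrac14-\langle\bar y,\omega\rangle=\max_{\bar y+b'\in\mathcal Y}\big\{\langle a_i-\bar y+\omega,b'\rangle-\tfrac12\|b'\|^2\big\}. \tag{4.3}
$$

Let $w=\langle d,\omega\rangle$. Take $b'=wd+2w^2(e_j-\bar y)$, with $j=4$ if $i=1$ and $j=3$ otherwise. Then $\bar y+b'\in\Delta_4$ and $\|\bar y+b'\|^2=\frac12-w^2+6w^4\le\frac12$, so $b'$ is feasible. Also $\langle a_i-\bar y,b'\rangle=0$ and $\|e_j-\bar y\|^2=\frac32$. The maximum in (4.3) is thus at least

$$
w^2\big(\tfrac12-\sqrt6\|\omega\|-3w^2\big)\ge\tfrac14w^2.
$$

This is the first inequality. The second follows because the maximum is attained at $b$, and $\langle a_i-\bar y,b\rangle\le0$. ∎

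We allow inexact computations. Iteration $t$ has *error level* $\delta_t$ if the following two conditions hold:

- each $y_i^t$ maximizes its local objective plus a term $\langle\zeta_i^t,y\rangle$ with $\|\zeta_i^t\|\le\delta_t$;
- each row of $G^t$ has error at most $\theta\delta_t$.

The first condition is equivalent to the stopping rule of [17].

**Theorem 4.2.** *The following hold for the instance (4.1).*

*(i) On $[-r,r]$, the function $p$ is even and $p''\le-\theta^2/16$. Its unique maximizer is $0$, and its minimizers are $\pm r$. Nevertheless, $(0,0)$ is a local minimizer of $\phi$.*

*(ii) Run D-GDMax from any $x^0\in[-r,r]$. If $\sum_{t<T}\delta_t^2\le\frac1{14400m}$, then*

$$
\sum_{t<T}\|X^t\|^2\le\frac{25r^2}{\eta\theta^2}. \tag{4.4}
$$

*(iii) With exact computations, $x_i^t\to0$ for every $i$ and every $x^0\in[-r,r]$, and $0$ is an attractor.*

*Proof.* (i) Put $z=\theta x$ and $c=\frac{17}4(1,1,-1,-1)+zd$. Then $a_{\rm avg}+zd=c-\frac{15}4\mathbf 1$. Without the sign constraints on $y$, the feasible set is a ball of radius $\frac12$ about $\frac14\mathbf 1$ in the hyperplane $\mathbf 1^\top y=1$. The maximizer over this ball is $\frac14\mathbf 1+c/(2\|c\|)$. It is nonnegative because $\|c\|\ge\frac{17}2$ and $|z|\le1$. Hence

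$$
p(x)=\tfrac14\sqrt{289+4z^2}-4-\tfrac1{16}z^2,\qquad p''(x)\le\theta^2\big(\tfrac1{17}-\tfrac18\big)\le-\tfrac{\theta^2}{16}.
$$

Now apply the first inequality of (4.2) to $\omega_i=zd-s_i$, and average using Jensen's inequality. Near $(0,0)$ this gives $\phi(x,S)\ge\frac14+\frac3{16}z^2$. By (4.3), $\phi(0,0)=\frac14$.

(ii) For this part, replace $X$ by $\theta X$, and replace $G,V,Z$ by $G/\theta,V/\theta,Z/\theta$. In the new variables, Step 3 projects onto $[-\theta r,\theta r]$ and has stepsize $\alpha=\eta\theta^2\le\sigma^3/121$. Define

$$
E_t=\frac1{2\alpha}\|X^t\|^2+\frac1{2\beta}\|\Lambda^t\|^2+\frac{\alpha}{\sigma^2}\|Z^t\|^2,\qquad\text{so that}\quad E_0\le\frac{r^2}{2\eta}=\frac1{1800m}.
$$

We claim that if $t<T$ and $E_t\le\frac1{720m}$, then

$$
E_{t+1}\le E_t-\tfrac1{20}\|X^t\|^2+12\delta_t^2. \tag{4.5}
$$

Drop the index $t$ and let $B=Y-\mathbf 1\bar y^\top$. We have $y_i=\operatorname{prox}_h(a_i+\omega_i)$ with $\omega_i=x_id-s_i+\zeta_i$. Moreover,

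$$
\|s_i\|^2\le4m\|\Lambda\|^2\le8m\beta E_t\le\tfrac1{1440}.
$$

Each of $|x_i|$, $\|s_i\|$ and $\delta$ is at most $\frac1{36}$, so Lemma 4.1 applies. Averaging its second inequality gives

$$
\langle Bd,X\rangle-\langle B,S\rangle\ge\tfrac14x_{\rm avg}^2-\tfrac12\delta|x_{\rm avg}|+\tfrac12\|B\|^2-\delta\|B\|.
$$

Each entry of $G$ is within $\delta$ of the corresponding entry of $Bd-X/8$, and the mean of $G$ is $v_{\rm avg}$. By Young's inequality,

$$
\begin{aligned}
x_{\rm avg}v_{\rm avg}-\langle B,S\rangle
&\ge\tfrac18x_{\rm avg}^2-\tfrac32\delta|x_{\rm avg}|+\tfrac12\|B\|^2-\|B\|\big(\delta+\|X_\perp\|\big)\\
&\ge\tfrac1{16}x_{\rm avg}^2+\tfrac14\|B\|^2-2\|X_\perp\|^2-11\delta^2.
\end{aligned} \tag{4.6}
$$

The projection in Step 3 does not increase absolute values. Also $V_\perp=Z+G_\perp$, $\Lambda^{t+1}=\Lambda+\beta AB$ and $Z^{t+1}=WZ+AG$. Thus (3.1) yields

$$
\begin{aligned}
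\|X^{t+1}\|^2&\le\|X\|^2-2\alpha x_{\rm avg}v_{\rm avg}-\sigma\|X_\perp\|^2+\tfrac{2\alpha^2}{\sigma}\big(\|Z\|^2+\|G\|^2\big),\\
\|\Lambda^{t+1}\|^2&\le\|\Lambda\|^2+2\beta\langle B,S\rangle+4\beta^2\|B\|^2,\\
\|Z^{t+1}\|^2&\le\|Z\|^2-\sigma\|Z\|^2+\tfrac4\sigma\|G\|^2.
\end{aligned}
$$

Combine these with the weights in $E_t$. Since $\frac{\sigma}{2\alpha}\ge60$ and $\frac{5\alpha}{\sigma^3}\le\frac1{24}$,

$$
E_{t+1}-E_t\le-\big(x_{\rm avg}v_{\rm avg}-\langle B,S\rangle\big)+\tfrac18\|B\|^2-60\|X_\perp\|^2+\tfrac1{24}\|G\|^2.
$$

Substituting (4.6) and $\|G\|^2\le3\|B\|^2+\frac3{64}\|X\|^2+3\delta^2$ proves (4.5).

Because $\frac1{1800}+\frac{12}{14400}=\frac1{720}$, induction shows that (4.5) holds for all $t<T$. Summing gives $\sum_{t<T}\|X^t\|^2\le\frac1{36m}=25r^2/\eta$. Undoing the scaling gives (4.4).

(iii) Convergence follows by letting $T\to\infty$. The state $(0,0,0)$ is fixed, because (4.2) with $\omega=0$ gives $y_i=\bar y$. The argument for (ii) applies to every initial state with $E_0\le\frac1{1800m}$, so $0$ is an attractor. ∎

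**Remark 4.1.** The theorem is consistent with [17], since the maximizer is stationary. The failure comes from the reformulation. By part (i), centralized GDMax, which is projected gradient descent on $p$, satisfies $|x^{t+1}|\ge\min\{r,(1+\eta\theta^2/16)|x^t|\}$. It reaches a global minimizer in finitely many steps from every $x^0\ne0$.

**Remark 4.2.** Small perturbations act slowly. Subtracting $\tau x$ from every $f_i$ amounts to the error level $\delta_t=|\tau|/\theta$. The local minimizers of the perturbed $\psi$ are still endpoints of $[-r,r]$. Yet by (4.4), among the first $\lfloor\theta^2/(14400m\tau^2)\rfloor$ iterates, at most $100/(\eta\theta^2)$ have $|x_{\rm avg}^t|\ge r/2$. The latter number does not depend on $\tau$. The same holds for arbitrary noise of size $|\tau|$ added to the $x$-gradients.

## 5. Convergence analysis of the balanced method

In this section $\gamma=1/L_y$, $\beta=\mu/16$, and the local maximizations are exact. The key fact is that $u_i$, unlike $y_i$, responds to every change of the multiplier.

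**Lemma 5.1.** *Let $(y,u)$ and $(y',u')$ be computed by agent $i$ from $(x,s)$ and $(x',s')$, as in Steps 1 and 4. Then $\|y-y'\|\le\|u-u'\|$ and*

$$
\langle s'-s,u-u'\rangle\ge\frac\mu4\|u-u'\|^2+\frac\gamma4\|s-s'\|^2-\frac{3L^2}{2\mu}\|x-x'\|^2. \tag{5.1}
$$

*Proof.* Write $u-u'=a+\gamma b$, where $a=y-y'$ and $b$ is the difference of the two subgradients in Step 4. Monotonicity of $\partial h$ gives $\langle a,b\rangle\ge0$, which proves the first claim. Put

$$
c=\nabla_yf_i(x',y')-\nabla_yf_i(x',y),\qquad q=\nabla_yf_i(x,y)-\nabla_yf_i(x',y).
$$

Then $s'-s=b+c-q$ and $\|q\|\le L\|x-x'\|$. Strong concavity and cocoercivity give $\langle a,c\rangle\ge\frac\mu2\|a\|^2+\frac\gamma2\|c\|^2$. Since $\mu\gamma\le1$,

$$
\begin{aligned}
\langle b+c,a+\gamma b\rangle&\ge\langle a,b\rangle+\tfrac\mu2\|a\|^2+\tfrac\gamma2\|b\|^2+\tfrac\gamma2\|b+c\|^2\\
&\ge\tfrac\mu2\|u-u'\|^2+\tfrac\gamma2\|b+c\|^2.
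\end{aligned}
$$

Finally, use $\|b+c\|^2\ge\frac12\|s-s'\|^2-\|q\|^2$ and $\langle q,u-u'\rangle\le\frac\mu4\|u-u'\|^2+\frac1\mu\|q\|^2$. ∎

We track four errors and three increments:

$$
\begin{gathered}
a_t=\|X_\perp^t\|^2,\qquad b_t=\|V_\perp^t\|^2,\qquad c_t=\|AU^t\|^2,\qquad o_t=\|v_{\rm avg}^t-\nabla p(x_{\rm avg}^t)\|^2,\\
d_t=\|x_{\rm avg}^{t+1}-x_{\rm avg}^t\|^2,\qquad \ell_t=\|X^{t+1}-X^t\|^2,\qquad w_t=\|U^{t+1}-U^t\|^2.
\end{gathered}
$$

**Lemma 5.2.** *If $\eta L\kappa\le\frac18$, then from any initial state,*

$$
a_{t+1}\le\rho a_t+\tfrac{\eta^2}{\sigma}b_t,\qquad \ell_t\le d_t+6a_t+3\eta^2b_t,\qquad b_{t+1}\le\rho b_t+\tfrac{L^2}{\sigma}(\ell_t+w_t), \tag{5.2}
$$

$$
c_{t+1}\le\Big(1-\frac{\sigma^2}{32\kappa_y}\Big)c_t-4w_t+48\kappa^2\ell_t, \tag{5.3}
$$

$$
o_t\le L^2\big(4\kappa_y\sigma^{-2}c_t+7\kappa^2a_t\big), \tag{5.4}
$$

$$
\eta\big(\psi(x_{\rm avg}^{t+1})-\psi(x_{\rm avg}^t)\big)\le-\tfrac14d_t+2\eta^2o_t+\tfrac12a_t+\tfrac12\eta^2b_t. \tag{5.5}
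$$

*Proof.* Compare each $x_i^{t+1}$ with $\operatorname{prox}_{\eta g}(x_{\rm avg}^t-\eta v_{\rm avg}^t)$. Nonexpansiveness gives $\sqrt{a_{t+1}}\le\rho\sqrt{a_t}+\eta\sqrt{b_t}$. Together with (3.1) and $\ell_t\le d_t+(\sqrt{a_{t+1}}+\sqrt{a_t})^2$, this proves the first two bounds in (5.2). The third follows from the tracking recursion and $\|G^{t+1}-G^t\|^2\le L^2(\ell_t+w_t)$.

Next, $S^{t+1}-S^t=\beta A^\top AU^t$. Hence $\|S^{t+1}-S^t\|^2\ge\beta^2\sigma^2c_t$ and

$$
c_{t+1}\le c_t+\tfrac2\beta\langle S^{t+1}-S^t,U^{t+1}-U^t\rangle+4w_t.
$$

Applying (5.1) to consecutive iterates gives (5.3).

For (5.4), apply (5.1) to $(x_i^t,s_i^t)$ and $(x_{\rm avg}^t,s_i^*)$, with starred quantities evaluated at $x_{\rm avg}^t$. The second pair produces $y^*$ and $u'=y^*+\gamma\xi^*$ at every agent. Let $\Omega=U^t-\mathbf 1(u')^\top$. Since $S^*-S^t$ has zero mean,

$$
\langle S^*-S^t,\Omega\rangle=\langle S^*-S^t,U_\perp^t\rangle\le\tfrac\gamma4\|S^*-S^t\|^2+L_y\sigma^{-2}c_t.
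$$

Comparison with the averaged form of (5.1) gives $\|\Omega\|^2\le4\kappa_y\sigma^{-2}c_t+6\kappa^2a_t$. Smoothness and Lemma 5.1 give $o_t\le L^2(a_t+\|\Omega\|^2)$, and (5.4) follows.

Finally, let $\tilde x_i$ be row $i$ of $WX^t$. Optimality in the proximal step implies

$$
g(x_i^{t+1})-g(x_{\rm avg}^t)+\langle v_i^t,x_i^{t+1}-x_{\rm avg}^t\rangle\le\tfrac1{2\eta}\big(\|\tilde x_i-x_{\rm avg}^t\|^2-\|x_i^{t+1}-x_{\rm avg}^t\|^2\big).
$$

Average over $i$, and use the convexity of $g$ and the smoothness of $p$. The left side of (5.5) is then at most

$$
\eta L\kappa d_t+\eta\sqrt{o_td_t}+\eta\sqrt{b_ta_{t+1}}+\tfrac12(a_t-d_t-a_{t+1}).
$$

Now use $\eta\sqrt{o_td_t}\le\frac18d_t+2\eta^2o_t$ and $\eta\sqrt{b_ta_{t+1}}\le\frac12a_{t+1}+\frac12\eta^2b_t$. ∎

These estimates yield a Lyapunov function built on $\psi$ rather than on $\phi$:

$$
\Psi_t:=\psi(x_{\rm avg}^t)+\frac{a_t}{\eta\sigma}+\frac{2\eta}{\sigma^3}b_t+\frac{384\,\eta L^2\kappa_y^2}{\sigma^4}c_t.
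$$

**Theorem 5.3.** *Under Assumptions 1 and 2, run balanced D-GDMax with $\beta=\mu/16$ and $0<\eta\le\sigma^2/(700L\kappa\kappa_y)$. Then $\Psi_t$ is nonincreasing, and the following hold.*

*(i) For every $T\ge1$,*

$$
\frac1T\sum_{t<T}\Big(\frac1{\eta^2}\big\|x_{\rm avg}^t-\operatorname{prox}_{\eta g}\big(x_{\rm avg}^t-\eta\nabla p(x_{\rm avg}^t)\big)\big\|^2+L^2\|X_\perp^t\|^2\Big)\le\frac{20(\Psi_0-\psi^*)}{\eta T}.
$$

*With the largest allowed $\eta$, the right side is at most $\varepsilon^2$ after $O\big(L\kappa\kappa_y(\Psi_0-\psi^*)\sigma^{-2}\varepsilon^{-2}\big)$ iterations.*

*(ii) Every attractor is a local minimizer of $\psi$.*

*Proof.* Let $\epsilon_0=\eta L\kappa\kappa_y/\sigma^2\le\frac1{700}$. Add (5.5) to the recursions for $a_t,b_t,c_t$, using the weights in $\eta\Psi_t$. The total coefficient of $w_t$ is negative. The term in $c_t$ is $-12\eta^2L^2\kappa_y\sigma^{-2}c_t$, which by (5.4) is at most $-3\eta^2o_t+21\epsilon_0^2a_t$. Therefore

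$$
\eta(\Psi_{t+1}-\Psi_t)\le-\tfrac14d_t-\eta^2o_t-\tfrac12a_t-\tfrac12\eta^2b_t+21\epsilon_0^2a_t+18434\,\epsilon_0^2\ell_t.
$$

Since $18434\,\epsilon_0^2\le\frac1{25}$, the bound on $\ell_t$ in (5.2) gives

$$
\eta(\Psi_{t+1}-\Psi_t)\le-\tfrac15R_t,\qquad R_t:=d_t+a_t+\eta^2(b_t+o_t). \tag{5.6}
$$

(i) Let $\hat x$ be the proximal point in the statement. Comparing it with the rows of $X^{t+1}$ gives $\|\hat x-x_{\rm avg}^{t+1}\|\le\sqrt{a_t}+\eta\sqrt{b_t+o_t}$. Thus $\|\hat x-x_{\rm avg}^t\|^2\le3R_t$, and the $t$-th summand is at most $4R_t/\eta^2$. Sum (5.6) and use $\Psi_T\ge\psi^*$.

(ii) Consider a fixed state that makes $\bar x$ an attractor. It satisfies $AU=0$ and $WV=V$, so $U_\perp=0$ and $Z=-G_\perp$. In the proof of (5.4), the inner product $\langle S^*-S,\Omega\rangle$ now vanishes. Hence (5.1) forces $S=S^*(\bar x)$.

For $x\in\operatorname{dom}g$, form the state with $X=\mathbf 1x^\top$, $A^\top\Lambda=S^*(x)$ and $Z=-G_\perp$, keeping the mean row of $\Lambda$ unchanged. It tends to the fixed state as $x\to\bar x$, and it has $\Psi_0=\psi(x)$. For $x$ close to $\bar x$, the resulting iterates converge to $\bar x$. Lower semicontinuity gives

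$$
\psi(\bar x)\le\liminf_t\psi(x_{\rm avg}^t)\le\Psi_0=\psi(x).\qquad∎
$$

**Remark 5.1.** The initial errors in $\Psi_0$ are cheap to remove. If Step 3 is skipped for the first few iterations, then $a_t=\ell_t=0$. By (5.2) and (5.3), $\Psi_t-\psi(x^0)$ then contracts by the factor $1-\sigma^2/(32\kappa_y)$ per iteration. On the instance (4.1) with $x^0\ne0$, finitely many such iterations give $\Psi_t<\psi(0)$. All later limit points are stationary and differ from $0$. Since $d_t\to0$, the balanced method converges to a global minimizer.

**Remark 5.2.** When $\kappa_y=O(1)$, as in the robust logistic regression of [17], the bound in Theorem 5.3 has the same order $\kappa\varepsilon^{-2}$ as the standard bound for centralized GDMax. The method is not accelerated, and we do not claim optimal dependence on $\kappa$ or $\rho$.

## 6. Conclusions

Dualizing the dual consensus constraint preserves local minimizers for all objectives exactly when $\nu_h$ is lower semicontinuous. Standard ambiguity sets violate this condition. For one of them, D-GDMax can converge to the worst feasible point from every start. A generic perturbation removes spurious minimizers, but the time to escape can be of order at least the inverse square of its size. Seeking agreement on subgradients as well as on maximizers eliminates spurious attractors, and gives an $O(\varepsilon^{-2})$ bound for the original problem with arbitrary closed convex regularizers.

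## Appendix A. Proofs of two auxiliary results

### A.1. Proof of Corollary 3.6

Write $u=y+\xi$ with $y=\operatorname{prox}_h(u)$. The function $h^*(\cdot)-\langle y,\cdot\rangle+h(y)$ is nonnegative and vanishes exactly on $\partial h(y)$. Hence $d\in\mathcal L(u)$ exactly when $h^*$ is affine on some segment $[\xi-td,\xi+td]$ with $t>0$.

Suppose $h$ is polyhedral. The condition then says that all active affine pieces of $h^*$ have the same slope along $d$, and that all active constraints of $\operatorname{dom}h^*$ stay active along $d$. Nearby points have no additional active pieces or constraints. Thus $\nu_h$ is lower semicontinuous.

In one variable, $\{\nu_h=1\}$ is the open set on which $\operatorname{prox}_h$ is locally constant. The function $\nu_h$ is additive over separable blocks. In the remaining faithful cases, the standard descriptions of the subdifferentials give the following values, each lower semicontinuous in $u$.

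| $h$ | $\nu_h(u)$ |
|---|---|
| Euclidean norm | $n_2$ in the open unit ball, $0$ elsewhere |
| indicator of a closed Euclidean ball | $1$ outside the ball, $0$ elsewhere |
| nuclear norm on $\mathbb R^{a\times b}$ | $(a-j)(b-j)$, where $j$ counts singular values $\ge1$ |
| indicator of the semidefinite cone | $j(j+1)/2$, where $j$ counts negative eigenvalues |

For the three unfaithful sets, let $d=(e_1-e_2)/\sqrt2$, and let $\epsilon\downarrow0$.

*Set 1.* Let $\bar y=\frac1k\sum_{j\le k}e_j$ and

$$
y^\epsilon=(1-(N-k)\epsilon)\bar y+\epsilon\sum_{j>k}e_j+t_\epsilon d,
$$

where $t_\epsilon=O(\sqrt\epsilon)$ is chosen so that $\|y^\epsilon\|^2=1/k$. All coordinates of $y^\epsilon$ are positive, so its normal cone is $\mathbb R\mathbf 1+\mathbb R_+y^\epsilon$. Hence $\nu_h(2y^\epsilon)\le2$. The normal cone at $\bar y$ contains the cone $\mathbb R\mathbf 1-\sum_{j>k}\mathbb R_+e_j$, whose relative interior contains $\bar y$. Hence $\nu_h(2\bar y)\ge1+N-k\ge3$.

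*Set 2.* Choose a positive $w\in\Delta_{N-2}$ such that $(w,0,0)$ has divergence greater than $R$. For small $\epsilon$, the point $((1-2\epsilon)w,\epsilon,\epsilon)$ also has divergence greater than $R$. Replacing $w$ by the uniform vector gives divergence less than $\log\frac N{N-2}\le R$. So some $w^\epsilon$ on the segment between these two vectors gives a point $y^\epsilon=((1-2\epsilon)w^\epsilon,\epsilon,\epsilon)$ of divergence $R$.

The normal cone at $y^\epsilon$ is $\mathbb R\mathbf 1+\mathbb R_+\log y^\epsilon$. It contains $\xi^\epsilon=\log y^\epsilon/\log(1/\epsilon)$, and $\nu_h(y^\epsilon+\xi^\epsilon)\le2$. The entries of $w^\epsilon$ stay away from zero, so $\xi^\epsilon\to\xi:=-e_{N-1}-e_N$. At any limit point $\bar y$ of $y^\epsilon$, the space $\mathcal L(\bar y+\xi)$ contains $\mathbf 1$, $e_{N-1}$ and $e_N$. Its dimension is therefore at least 3.

*Set 3.* Let $\bar y=k^{-1/2}\sum_{j\le k}e_j$ and $y^\epsilon=(\bar y+\epsilon d)/\sqrt{1+\epsilon^2}$. Only the Euclidean constraint is active at $y^\epsilon$, so $\nu_h(2y^\epsilon)=1$. The space $\mathcal L(2\bar y)$ contains both $\bar y$ and $e_N$. ∎

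### A.2. Proof of Proposition 3.7

The argument is in the spirit of the genericity results in [6]. Take a countable family of closed balls $B\subset\mathcal S$ whose interiors form a base of the topology. Put $\psi_B(x)=\min_{S\in B}\phi(x,S)$.

The function $P(x,S)+\frac L2\|x\|^2$ is finite and jointly convex. Thus $\psi+\frac L2\|\cdot\|^2$ and $\psi_B+\frac L2\|\cdot\|^2$ are proper, closed and convex. Consequently the Moreau envelopes

$$
M(w)=\min_x\{\psi(x)+L\|x-w\|^2\},\qquad M_B(w)=\min_x\{\psi_B(x)+L\|x-w\|^2\}
$$

have Lipschitz gradients, and their inner minimizers are unique and continuous in $w$.

Call a point of $\{\nabla M=\nabla M_B\}$ *regular* if both gradients are differentiable there, with the same nonsingular Jacobian. Let $N_B$ be the set of its other points. We use four standard facts about Lipschitz maps from $\mathbb R^{n_1}$ to itself [7]:

- they are differentiable almost everywhere;
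- two such maps have equal Jacobians almost everywhere on the set where they coincide;
- they send null sets to null sets;
- they send the set where the Jacobian is singular to a null set.

It follows that $\bigcup_B\nabla M(N_B)$ is null. Fix $\tau$ outside this union.

Let $(\bar x,\bar S)$ be a local minimizer of $\phi-\langle\tau,x\rangle$. For some ball $B\ni\bar S$ in the family, $\bar x$ is a local minimizer of $\psi_B-\langle\tau,\cdot\rangle$. Also, $\bar S$ minimizes $P(\bar x,\cdot)$, so every local maximizer in (2.1) equals $y^*(\bar x)$. Hence $\nabla_xP(\bar x,\bar S)=\nabla p(\bar x)$, and $\tau\in\nabla p(\bar x)+\partial g(\bar x)$.

At $w=\bar x+\tau/(2L)$, both inner minima are therefore attained at $\bar x$. This gives $\nabla M(w)=\nabla M_B(w)=\tau$, so $w$ is regular.

Let $\widetilde M$ and $\widetilde M_B$ be the corresponding envelopes of $\psi-\langle\tau,\cdot\rangle$ and $\psi_B-\langle\tau,\cdot\rangle$. Completing the square gives

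$$
\widetilde M(z)=M\big(z+\tau/(2L)\big)-\langle\tau,z\rangle-\|\tau\|^2/(4L),
$$

and likewise for $\widetilde M_B$. At $\bar x$, both functions thus have zero gradient and the same nonsingular Hessian. By continuity of the inner minimizer, $\bar x$ is a local minimizer of $\widetilde M_B$. The common Hessian is therefore positive definite, and $\bar x$ is a local minimizer of $\widetilde M$.

Finally, $\psi-\langle\tau,\cdot\rangle\ge\widetilde M$, with equality at $\bar x$. So $\bar x$ is a local minimizer of $\psi-\langle\tau,\cdot\rangle$. ∎

## References

[1] S. A. Alghunaim, K. Yuan, and A. H. Sayed. A linearly convergent proximal gradient algorithm for decentralized optimization. *NeurIPS*, 2019.

[2] M. Benko and P. Mehlitz. On implicit variables in optimization theory. arXiv:2008.08677.

[3] L. Chen, H. Ye, and L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. arXiv:2212.02387.

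[4] A. Daneshmand, G. Scutari, and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM J. Optim.*, 30, 2020.

[5] S. Dempe and J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Math. Program.*, 131, 2012.

[6] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139, 2011.

[7] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] K. Huang, S. Pu, and A. Nedić. Distributed normal map-based stochastic proximal gradient methods over networks. Preprint, 2024.

[9] C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

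[11] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*, 209, 2025.

[12] G. Mancino-Ball, M. Khan, and Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113.

[13] H. Namkoong and J. C. Duchi. Stochastic gradient methods for distributionally robust optimization with f-divergences. *NeurIPS*, 2016.

[14] S. Papadopoulou. On the geometry of stable compact convex sets. *Math. Ann.*, 229, 1977.

[15] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17, 1992.

[16] I. Tsaknakis, M. Hong, and S. Zhang. Minimax problems with coupled linear constraints: computational complexity, duality and solution methods. arXiv:2110.11210.

[17] Y. Xu. Decentralized gradient descent maximization method for composite nonconvex strongly-concave minimax problems. arXiv:2304.02441, 2023.

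[18] Y.-B. Zhao and D. Li. Monotonicity of fixed point and normal mappings associated with variational inequality and its application. *SIAM J. Optim.*, 11, 2001.
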